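# Learning Multi-Value Opinions with Priced Queries: Within a Constant Factor of Optimal on Every Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what it costs to determine which of $k$ ordered opinions each agent in a social network holds, when every agent has its own query price and the learner chooses whom to ask. The network is a known directed graph on $n$ agents, opinions never decrease along an edge, and answers are truthful. For two opinions and equal prices, a theorem of Linial and Saks gives the number of queries up to a constant factor by counting hypotheses. With unequal prices, this count no longer determines the cost. We introduce a multiscale version of the Natarajan dimension and prove that it determines the optimal worst-case expected cost of randomized strategies, up to an absolute constant, for every network, every $k$, and every list of prices. The upper bound is attained by a randomized polynomial-time algorithm that never errs and uses only $O(\log n)$ rounds of queries. For equal prices, the optimal cost is, up to a constant factor, the logarithm of the number of N-shattered sets.

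**Keywords:** Opinion Estimation · Priced Queries · Natarajan Dimension · Partially Ordered Set

## 1 Introduction

An announcement that is revised several times leaves different users of a social network holding different versions. A survey can reveal who holds which, but respondents are not equally easy to reach. A registered panel member may answer for almost nothing, while another user requires a paid interview. Each wave of a survey also takes time, so questions must be sent in a few batches.

Conitzer et al. [4] studied how many randomly sampled agents are needed to learn binary opinions in a directed network. Shinoda et al. [17] extended the model to $k$ ordered opinions. They bounded the sample complexity in terms of the Natarajan dimension and identified the sets that can be shattered. These results leave open what a surveyor should do when respondents can be chosen. What is the least possible expense on a given network, can a survey of about that expense be computed, and how many waves does it need?

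For two opinions and equal prices, Linial and Saks [13] answered the first question: the logarithm of the number of hypotheses is correct up to a constant factor. Prices change the problem. A cheap agent can stand in for an expensive one, but only when its answer points in the right direction. Two instances with the same hypotheses and the same multiset of prices can therefore have very different costs (Example 1).

We answer all three questions, up to constant factors, for finite known networks and truthful agents. Costs are expectations over the learner's randomness, for the worst labeling fixed in advance.

- A combinatorial quantity $\Phi$, the *multiscale dimension*, determines the optimal cost of learning all opinions. The constant factor does not depend on the network, on $k$, or on the prices.
- A randomized polynomial-time algorithm attains cost $O(\Phi)$. It is thus a constant-factor approximation to the best fully sequential strategy.
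- The same algorithm uses $O(\log n)$ rounds. Already on a path with equal prices, a constant-factor approximation needs $\Omega(\log n)$ rounds.

Section 2 reviews earlier work, and Section 3 states the results we use. Section 4 defines the problem and states the main theorem. Sections 5 and 6 prove its lower and upper bounds. Section 7 treats equal prices, including the adaptive counterpart of the PAC problem of [17].

## 2 Previous Work

Linial and Saks proved that every finite partially ordered set has an element contained in between $0.16$ and $0.84$ of its ideals [13]. Querying such elements one at a time identifies one of $N$ ideals with $O(\log N)$ queries. The choice is defined by counting ideals, which is #P-complete [16]. Faigle et al. treated trees, series-parallel orders, and interval orders [6], and Dubhashi et al. related finding such elements to approximate counting [5]. Tao showed that random probing takes $O(w\log(1+n/w))$ expected queries on an order of width $w$, and he also handled non-monotone labels [18]. These works assume two labels and equal prices.

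Search with unequal prices on a single chain was studied by Knight [10] and Laber et al. [11]. Charikar et al. compared priced strategies with the cheapest certificate, which is a different benchmark [1]. For a general class $\mathcal H$, Cicalese et al. gave an $O(\log|\mathcal H|)$-approximation that takes the list of hypotheses as input [2]. Here that list can be exponentially long. We know of no published constant-factor characterization or approximation for priced search in general partial orders, even for $k=2$.

Our proof borrows three ideas. Letting the member of least random rank represent a reachability set appears in Cohen [3], and random start times appear in Miller et al. [14]. Relating the growth of balls to connected pieces is in the spirit of region growing [12]. Solving a game with a no-regret algorithm follows Freund and Schapire [7]. The multiscale dimension and the comparison in Section 6.2 are, to our knowledge, new.

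## 3 Preliminaries

Logarithms are to base 2, and $k\ge2$ throughout.

### 3.1 Shattered sets

Let $(V,\le)$ be a finite partially ordered set. We call $U\subseteq V$ **shattered** if it contains no chain of $k$ elements, or equivalently, if it is a union of $k-1$ antichains. These are the N-shattered sets of the class of monotone $k$-valued functions (see the proof of [17, Proposition 1], applied to the transitive closure). Their largest size $d$ is the Natarajan dimension.

For a shattered set $U$, let $g_U(y)$ be the largest size of a chain in $\{x\in U: x<y\}$. Then $g_U:V\to\{0,\dots,k-1\}$ is monotone, and every $x\in U$ satisfies

$$g_U(x)\le k-2,\qquad g_U(y)\ge g_U(x)+1\quad\text{for all } y>x. \tag{1}$$

**Theorem 1** (Greene and Kleitman [9]; Frank [8]). *There is a partition of $V$ into chains $C$ with $\sum_C\min\{|C|,k-1\}=d$. It can be found in polynomial time.*

### 3.2 Online linear optimization

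**Theorem 2** (Zinkevich [19]). *Let $D,\Gamma$ be positive integers, let $T=(D\Gamma)^2$, and let $Z\subseteq\mathbb R^n$ be compact and convex with diameter at most $D$. Let $\ell_1,\dots,\ell_T$ be affine functions whose gradients have norm at most $\Gamma$. Take $z_1\in Z$, and let $z_{t+1}$ be the Euclidean projection of $z_t+\Gamma^{-2}\nabla\ell_t$ onto $Z$. Then, for all $z\in Z$,*

$$\frac1T\sum_{t}\ell_t(z)\le\frac1T\sum_t\ell_t(z_t)+1 .$$

## 4 Problem Setting

As in [17], the learner knows a finite directed graph, and the unknown labeling $f$ takes values in $\{0,\dots,k-1\}$ and does not decrease along edges. Querying agent $x$ reveals $f(x)$ at a known price $c(x)\ge0$.

Agents in one strongly connected component have the same label, so we contract each component to its cheapest member. Reachability then defines a partial order $(V,\le)$. We put $n=|V|$ and let $\mathcal H$ be the class of monotone labelings. We assume that some price is positive, and write

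$$c(S)=\sum_{x\in S}c(x),\qquad m(S)=\min_{x\in S}c(x),\qquad d_c=\max\{c(U):U\text{ is shattered}\}.$$

A **strategy** queries agents adaptively, may use randomness, and must output $f$ with probability one. Its **cost** is the maximum over $f\in\mathcal H$ of its expected total payment. Let $\mathrm{OPT}$ be the infimum of these costs, with no limit on computation. In a **round**, a strategy names a set of agents and then receives all their answers.

*Example 1.* Let $k=2$, and take a path with $r$ agents of price $b$ and $r+1$ agents of price 1. If the prices alternate, binary search on the cheap agents leaves at most one expensive agent undetermined, so $\mathrm{OPT}\le b+\lceil\log(r+2)\rceil$. If the expensive agents are consecutive, then $\mathrm{OPT}\ge b\log(r+1)$. Both instances have the same $|\mathcal H|$ and the same $d_c$.

For $i\ge0$, a **window of level $i$** is an interval $[a2^{-i},(a+1)2^{-i})$ with $a$ an integer. A subset of $V$ is **connected** if its comparability graph is connected.

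**Definition 1. (Multiscale dimension)** *Let $\psi:V\to\mathbb R$ be monotone and take no dyadic rational value. A **cell of level $i$** is a connected component of $\psi^{-1}(J)$, where $J\subseteq[0,k-1)$ is a window of level $i$. Cells of different levels count as different. Define*

$$M(\psi)=\sum_{i\ge0}2^{-i}\sum_{K\text{ a cell of level }i}m(K),\qquad \Phi=\sup_\psi M(\psi). \tag{2}$$

Intuitively, different cells in one window can hide their opinion boundaries independently. Each halving of the uncertainty in a cell costs about the price of its cheapest member.

**Theorem 3. (Main theorem)** *There is an absolute constant $C_0$ such that, for every finite network, every $k\ge2$, and all nonnegative prices,*

$$\tfrac12\Phi\le\mathrm{OPT}\le C_0\Phi. \tag{3}$$

*The upper bound is attained by a randomized strategy that uses at most $3\log n+7$ rounds and, for rational prices, runs in polynomial time.*

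We have not optimized $C_0$, and the value given by the proof is large.

## 5 Lower Bound

**Lemma 1.** *We have $d_c\le\mathrm{OPT}$ and $d_c\le2\Phi$.*

*Proof.* Let $U$ be shattered. By (1), increasing $g_U$ by one at a single $x\in U$ gives another member of $\mathcal H$. Hence, when $f=g_U$, every strategy must query all of $U$.

Next, set $\psi=g_U+2/3$ on $U$ and $\psi=g_U+1/3$ elsewhere. By (1), $\psi$ is monotone and each element of $U$ is by itself a cell of level 1. Thus $M(\psi)\ge c(U)/2$. □

**Proposition 1.** *We have $\Phi\le2\,\mathrm{OPT}$.*

The proof places a fair coin in each cell. A query uncovers at most two new coins on average, and a strategy cannot stop until it has uncovered all the relevant ones.

*Proof.* Fix $\psi$. We construct a random labeling. Agents with $\psi<0$ receive label $0$, and agents with $\psi>k-1$ receive label $k-1$. Give each cell an independent fair coin, and declare all cells of level 0 *live*.

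Let $K$ be a live cell whose window lies in $[j,j+1)$. Split it into $K^-$ and $K^+$ according to the lower and upper halves of the window. Its coin selects one of two actions:

- label all of $K^-$ with $j$, and make the components of $K^+$ live;
- label all of $K^+$ with $j+1$, and make the components of $K^-$ live.

These components are cells of the next level. A cell of level $i$ is live with probability $2^{-i}$, and every agent is labeled almost surely.

The labeling is monotone. For $x<y$ that are not in a common cell of level 0, this is immediate. Otherwise, $x$ and $y$ stay in a common live cell until they receive the same label or fall into different halves. In the latter case, $x$ receives $j$ or $y$ receives $j+1$.

Run any strategy on this labeling. When it queries $x$, uncover the coins of all live cells containing $x$, in order of level. These coins determine the answer. Conditional on the uncovered coins and on the strategy's randomness, the other coins remain independent and fair. Each newly uncovered coin labels $x$ with probability $1/2$, so the query uncovers at most two new coins in conditional expectation. Each of their cells has $m(K)\le c(x)$. Therefore,

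$$\mathbb E\sum_{K\text{ uncovered}}m(K)\le2\,\mathbb E[\text{payment}]. \tag{4}$$

Suppose the strategy stops while some live cell is still covered. Take one of least level, say $K$, and an agent $x\in K$. The uncovered coins already show that $K$ is live. Since $\psi(x)$ is not dyadic, $x$ lies in a lower half at some later level and in an upper half at another. Both possible labels of $x$ thus have positive conditional probability, so the output may be wrong.

Hence all live cells are uncovered almost surely, and the left-hand side of (4) equals $M(\psi)$. □

*Remark 1.* Allowing error probability $1/3$ changes the optimum by only a constant factor. Suppose such a procedure has cost $Q$. On $g_U$, it queries each $x\in U$ with probability at least $1/3$, so $d_c\le3Q$. A monotone output $h$ can be verified at price at most $2d_c$: query the maximal elements of $h^{-1}(j)$ for $j\le k-2$ and the minimal elements for $j\ge1$. Repeating until an output is verified gives $\mathrm{OPT}\le\frac32\cdot7Q$.

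*Remark 2.* Consider a path with unit prices and $k=2$. A round of $b$ queries has at most $b+1$ outcomes. For a strategy with $r$ rounds and cost $Q$, some fixing of its randomness identifies at least half of the $n+1$ labelings within $2Q$ queries. Kraft's inequality and the inequality of arithmetic and geometric means give $(1+2Q/r)^r\ge(n+1)/2$. Thus $Q=O(\log n)$ forces $r=\Omega(\log n)$.

## 6 Upper Bound

We first suppose that we have a guess of the labeling, in the form of a real height for each agent. We design a survey that refines this guess at successive scales, and we show that its cost, evaluated at the guess, is $O(\Phi)$. Theorem 2 then removes the need for a guess.

### 6.1 Prices and chains

If $k>n$, then $V$ is shattered, and querying everyone proves the upper bound by Lemma 1. We therefore assume $k\le n$.

Scale the prices so that the largest is $n$. Replace each $c(x)$ by the least power of two that is at least $\max\{c(x),1\}$. The new price lies between $c(x)$ and $2c(x)+1$. Each level has at most $n$ cells, so the new multiscale dimension is at most $2\Phi+2n\le6\Phi$, by Lemma 1. We may thus assume that all prices are powers of two in $[1,2n]$.

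Replace each agent $x$ by $c(x)$ mutually incomparable copies. The largest shattered set of the resulting order has size $d_c$. Theorem 1 gives a multiset $\mathcal C$ of at most $2n^2$ chains of $V$ such that

$$\text{each }x\text{ lies on exactly }c(x)\text{ chains},\qquad\sum_{C\in\mathcal C}\min\{|C|,k-1\}=d_c. \tag{5}$$

For nonempty $S\subseteq V$, let $\operatorname{vol}(S)$ be the number of chains in $\mathcal C$ that meet $S$. The ratio $\operatorname{vol}(S)/m(S)$ does not decrease when $S$ grows. A chain meets an antichain at most once, so

$$|A|\le\operatorname{vol}(S)/m(S)\quad\text{for every antichain }A\subseteq S. \tag{6}$$

### 6.2 Comparison between balls and cells

A **height function** is a map $\phi:V\to[0,k]$ with $\phi(y)\ge\phi(x)+1/n$ whenever $x<y$. Define the **ball** $B(x,s)=\{y\ge x:\phi(y)\le s\}$ and

$$p(x,s)=\begin{cases}m(B(x,s))/\operatorname{vol}(B(x,s))&\text{if }s\ge\phi(x),\\ 2&\text{if }s<\phi(x).\end{cases}$$

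In the first case, $p(x,s)\le1$ is the share each chain pays if all chains meeting the ball split the price of its cheapest agent. The function $p$ is nondecreasing in $x$ and nonincreasing in $s$.

A **slot** is a triple $(C,i,J)$, where $C\in\mathcal C$ and $J$ is a window of level $i$ that meets $\phi(C)$. Its **head** is the greatest $x\in C$ with $\phi(x)\in J$. Writing $x$ for the head of each slot, define

$$\Sigma(\phi)=\sum_{(C,i,J)}2^{-i}\,p\bigl(x,\phi(x)+2^{-i}\bigr). \tag{7}$$

**Proposition 2.** *Every height function satisfies $\Sigma(\phi)\le7000\,\Phi$.*

This is the central step. The difficulty is that a window of $\phi$ can contain a large connected set in which every ball is small. Such a set contributes much to (7) and little to (2). We overcome this by taking cells with respect to a different function,

$$\psi(x)=\gamma+\frac18\int_0^{k+1}p(x,s)\,ds .$$

The second term is at most $(2k+1)/8<k-1$. We choose a small $\gamma>0$ so that all values of $\psi$ are non-dyadic and lie in $(0,k-1)$. For $x\le y$,

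$$8\bigl(\psi(y)-\psi(x)\bigr)=\int_0^{k+1}|p(y,s)-p(x,s)|\,ds\ \ge\ \phi(y)-\phi(x). \tag{8}$$

The next lemma shows that one expensive ball makes its whole $\psi$-cell expensive, at a somewhat finer scale.

**Lemma 2.** *Let $R\ge2$ be a power of two, let $0<\delta\le1$, and suppose that $p(x,\phi(x)+\delta)\ge1/R$. Let $K\ni x$ be a connected set on which $\psi$ varies by at most $\delta/(8R)^3$. Then $\operatorname{vol}(K)\le2R\,m(K)$.*

*Proof.* For $S\subseteq V$, let $\widehat S=\{y:u\le y\le u'\text{ for some }u,u'\in S\}$. We first show that

$$\operatorname{vol}(\widehat S)/m(\widehat S)\le3R/2\quad\text{if }x\in S\subseteq K,\ S\text{ is connected, and }|S|\le10R^2. \tag{9}$$

Take a spanning tree of the comparability graph on $S$. Sum (8) over its edges and average over $s\in[\phi(x),\phi(x)+\delta]$. For some $s$ in this interval,

$$\sum_{\text{tree edges }uu'}|p(u,s)-p(u',s)|\le\frac{80R^2}{(8R)^3}<\frac1{4R}.$$

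Write $p_u=p(u,s)$ and $B_u=B(u,s)$. Since $1/R\le p_x\le1$, every $u\in S$ has $3/(4R)\le p_u<2$. In particular, $\phi(u)\le s$.

For a tree edge with $u<u'$, we have $B_{u'}\subseteq B_u$ and

$$1\le m(B_{u'})/m(B_u)\le p_{u'}/p_u<2 .$$

Prices are powers of two, so all the balls $B_u$ have the same minimum price $\mu$. On the same edge,

$$\operatorname{vol}(B_u)-\operatorname{vol}(B_{u'})=\mu\,\frac{p_{u'}-p_u}{p_up_{u'}}\le2R^2\mu\,(p_{u'}-p_u).$$

The sets of chains meeting the two balls are nested. Traversing the tree from $x$ therefore gives

$$\operatorname{vol}\Bigl(\bigcup_{u\in S}B_u\Bigr)\le R\mu+\frac{2R^2\mu}{4R}=\frac32R\mu .$$

This union has minimum price $\mu$ and contains $\widehat S$, which proves (9). By (6), no such $S$ contains an antichain of more than $3R/2$ elements.

We now pass to all of $K$. A shortest path from $x$ in $K$ is induced, so its alternate vertices form an antichain. A shortest path with $3R+1$ vertices would contradict the preceding bound. Hence $x$ is joined to each element of $K$ by a path of at most $3R$ vertices.

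If $K$ had $3R/2+1$ minimal elements, the paths to them would form a connected set of size at most $6R^2$, again a contradiction. So $K$ has at most $3R/2$ minimal elements and, likewise, at most $3R/2$ maximal elements. Let $S$ be the union of the paths to all of these. Then $|S|\le9R^2$ and $K\subseteq\widehat S$, and (9) completes the proof. □

*Proof of Proposition 2.* For $R=2,4,8,\dots$, define

$$\rho_R(x)=\sup\{\delta\in[0,1]:p(x,\phi(x)+\delta)\ge1/R\}.$$

This is positive, because a sufficiently small ball is $\{x\}$ and has $p=1$. Since $p$ is nondecreasing in $x$, so is $\phi(x)+\rho_R(x)$.

Every $p\in(0,1]$ is at most the sum of $2/R$ over those $R$ with $p\ge1/R$. Hence $\Sigma(\phi)$ is at most the sum of $2^{-i}\cdot2/R$ over all pairs consisting of a number $R$ and a slot $(C,i,J)$ whose head satisfies $\rho_R(x)\ge2^{-i}$. We split these pairs into two kinds.

(i) *Pairs with $\rho_R(x)>(8R)^32^{-i}$.* Let $K$ be the $\psi$-cell of level $i$ containing $x$. Lemma 2, with $\delta=(8R)^32^{-i}$, gives $R\ge\operatorname{vol}(K)/(2m(K))$. The sum of $2/R$ over such $R$ is at most $8m(K)/\operatorname{vol}(K)$.

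By (8), $\phi$ varies by less than $8\cdot2^{-i}$ on $C\cap K$. Thus at most $9\operatorname{vol}(K)$ slots of level $i$ have their heads in $K$. The pairs of this kind contribute at most $72M(\psi)$.

(ii) *Pairs with $2^{-i}\le\rho_R(x)\le(8R)^32^{-i}$.* Fix $C$ and $R$, and write $\rho=\rho_R$. Say that $x\in C$ has class $j$ if $2^{-j-1}<\rho(x)\le2^{-j}$. Let $n_j$ be the number of windows of level $j$ that contain the height of an element of class $j$.

A head of class $j$ can occur only at levels $j\le i\le j+9+3\log R$. At each such level, the windows of these slots are disjoint and lie inside the $n_j$ windows just counted. The sum of $2^{-i}$ over these slots, taken over all classes, is therefore at most

$$(10+3\log R)\sum_j n_j2^{-j}. \tag{10}$$

Choose an element $x$ of class $j$ from each counted window. Let $E_x$ be the middle third of $[\phi(x),\phi(x)+\rho(x)]$. Its length exceeds $2^{-j}/6$.

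If $E_x$ and $E_y$ intersect and $\rho(y)<\rho(x)/3$, then $\phi(x)<\phi(y)$ and $\phi(y)+\rho(y)<\phi(x)+\rho(x)$. This contradicts the monotonicity of $\phi+\rho$ on $C$. So the intervals through any one point come from at most three classes. Each class supplies at most two of them, since their elements have heights in a common interval of length $2^{-j}$.

Every point thus lies in at most six intervals $E_x$. Their union has length at most $\min\{|C|,k+1\}$, and so

$$\sum_jn_j2^{-j}\le36\min\{|C|,k+1\}\le108\min\{|C|,k-1\}.$$

Since $\sum_R(2/R)(10+3\log R)=32$, it follows from (5) and (10) that the pairs of this kind contribute at most $3456\,d_c$.

Lemma 1 now gives $\Sigma(\phi)\le72\Phi+6912\Phi$. □

### 6.3 A survey for a given guess

Let $Z$ be the polytope of monotone maps $V\to[0,k-1]$. It contains $\mathcal H$.

**Proposition 3.** *Given $z\in Z$, one can draw in polynomial time a deterministic strategy $\sigma$ with at most $3\log n+7$ rounds, together with an affine function $\ell_\sigma$, such that:*

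1. *for every $f\in\mathcal H$, the strategy outputs $f$ and pays at most $\ell_\sigma(f)$;*
2. *$\mathbb E\,\ell_\sigma(z)\le672000\,\Phi$;*
3. *the coefficients of $\ell_\sigma$ are integers bounded by a fixed polynomial in $n$.*

In the strategy, each chain starts after a random delay and then works at one finer level per round. At each level it relies on a nearby chain that started earlier, if there is one. Otherwise it asks the cheapest nearby agent.

*Proof.* Number the agents by $r(x)\in\{0,\dots,n-1\}$ along a linear extension, and use the height function $\phi=z+r/n$. Put $A=\lceil\log|\mathcal C|\rceil$ and $L=\lceil\log8n\rceil$. The rounds are $0,\dots,A+L$, so there are at most $3\log n+7$. Draw independent delays $a_C\in\{0,\dots,A\}$ with $\Pr(a_C\le a)=2^{a-A}$.

*Construction.* Consider a slot $(C,i,J)$ with head $x$ and $a_C+i\le A+L$, and let $B=B(x,\phi(x)+2^{-i})$. If no chain meeting $B$ has a delay smaller than $a_C$, schedule the **upward request** $(x,y)$ in round $a_C+i$, where $y$ is a cheapest agent of $B$. Construct **downward requests** in the same way from the reversed order and the height function $k-\phi$, with the same chains and delays.

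During the survey, let $\mathrm{hi}(x)$ be the least answer received from an agent $y\ge x$, or $k-1$ if there is none. Let $\mathrm{lo}(x)$ be the greatest answer from an agent $y\le x$, or $0$ if there is none. In each round, for every request $(x,y)$ of that round, query $y$ if $\mathrm{lo}(x)<\mathrm{hi}(x)$ at the start of the round.

After the round of an upward request $(x,y)$, either $y$ has been queried or $\mathrm{hi}(x)=f(x)$. In both cases,

$$\mathrm{hi}(u)\le f(y)\quad\text{for all }u\le x. \tag{11}$$

The symmetric statement holds for downward requests.

*Covering property.* We claim that if $u\in C$ and $a_C+i\le A+L$, then some upward request $(x,y)$ in a round at most $a_C+i$ satisfies

$$u\le x\le y,\qquad\phi(y)\le\phi(u)+4\cdot2^{-i}. \tag{12}$$

We use induction on $a_C$. Consider the slot of $C$ at level $i$ whose window contains $\phi(u)$. Every agent in its ball is at least $u$ and has height at most $\phi(u)+2\cdot2^{-i}$. If the slot makes a request, we are done. Otherwise, the ball contains an agent $u'$ on a chain $C'$ with $a_{C'}<a_C$. Apply the induction hypothesis to $u'$ and $C'$ at level $i+1$. The round is at most $a_{C'}+i+1\le a_C+i$, and the height increases by at most a further $2\cdot2^{-i}$. This proves (12), and the downward version is symmetric.

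*Correctness.* At level $i=L$, (12) gives $\phi(y)<\phi(u)+1/n$, so $x=y=u$. Hence every label is determined at the end.

*Payment.* Consider a request $(x,y)$ of either direction, made by a slot of level $i\ge1$. Apply (12) and its downward version to $x$, on the same chain, at level $i-1$. This gives agents $y^-\le x\le y^+$, named in earlier rounds and chosen independently of $f$, with

$$z(y^+)-z(y^-)\le\phi(y^+)-\phi(y^-)\le16\cdot2^{-i}. \tag{13}$$

By (11), the request causes a query only if $f(y^+)-f(y^-)\ge1$. Statements 1 and 3 therefore hold for

$$\ell_\sigma(f)=\sum_{\text{requests of level }0}c(y)+\sum_{\text{other requests}}c(y)\bigl(f(y^+)-f(y^-)\bigr).$$

If the ball of a slot meets $v$ chains, the slot makes a request with probability at most

$$2^{-A}+\sum_{a=1}^A2^{a-1-A}\bigl(1-2^{a-1-A}\bigr)^{v-1}\le\frac1v+\int_0^1\Bigl(1-\frac t2\Bigr)^{v-1}dt\le\frac3v .$$

By (7) and (13), upward requests contribute at most $48\,\Sigma(\phi)\le336000\,\Phi$ to $\mathbb E\,\ell_\sigma(z)$. Reversing the order does not change $\Phi$, as the substitution $\psi\mapsto k-1-\psi$ shows. Downward requests thus obey the same bound, and statement 2 follows. □

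### 6.4 Removing the guess

*Proof of Theorem 3.* The lower bound is Proposition 1.

For the upper bound, run the procedure of Theorem 2 on $Z$, starting from $z_1=0$. At step $t$, apply Proposition 3 to $z_t$ to draw $\sigma_t$, and set $\ell_t=\ell_{\sigma_t}$. No agent is queried during this computation. Finally, choose $t\in\{1,\dots,T\}$ uniformly and carry out $\sigma_t$.

For each fixed $f\in\mathcal H$, the expected payment is at most

$$\mathbb E\,\frac1T\sum_t\ell_t(f)\le\mathbb E\,\frac1T\sum_t\ell_t(z_t)+1\le672000\,\Phi+1 .$$

This is $O(\Phi)$, because $\Phi\ge1/2$ after the normalization.

The numbers $D$, $\Gamma$, and $T$ can be taken polynomial in $n$. Projection onto $Z$ is isotonic regression followed by truncation to $[0,k-1]$, which takes polynomial time [15]. Each coordinate of an isotonic regression is an average of at most $n$ input coordinates. A common denominator of the coordinates thus grows by a factor of at most $\Gamma^2n!$ per step, so all bit lengths remain polynomial. □

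## 7 Equal Prices

In this section all prices are 1. For $X\subseteq V$, let $N(X)$ be the number of shattered subsets of $X$, including the empty set. Random sampling is governed by the size of the largest shattered set [17]. Adaptive querying is governed by how many such sets there are.

**Theorem 4.** *With unit prices, the following hold with absolute constants.*

1. *$\mathrm{OPT}=\Theta(\log N(V))$.*
2. *Let $0<\varepsilon\le1/8$. Suppose a learner knows a distribution $\mathcal D$ on $V$ and must output $h$ with $P_{\mathcal D}(h\ne f)\le\varepsilon$, with probability at least $2/3$. The optimal expected number of queries, in the worst case over $\mathcal D$ and $f$, is*
$$\Theta\Bigl(\max_{|X|\le d/\varepsilon}\log N(X)\Bigr).$$
*The upper bound is attained in polynomial time with $O(\log(d/\varepsilon))$ rounds.*

An answer can carry $\log k$ bits, so the lower bounds need subclasses on which answers are binary. For $g\in\mathcal H$, let $\mathcal F_g=\{f\in\mathcal H:g\le f\le g+1\}$. Let $\alpha(S)$ be the number of antichains in $S$, which equals the number of its upward-closed subsets. Then

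$$|\mathcal F_g|=\prod_{j=0}^{k-2}\alpha\bigl(g^{-1}(j)\bigr).$$

Put $F(V)=\max_g|\mathcal F_g|$, and define $F(X)$ likewise for the order induced on $X$. A monotone labeling $f$ of $X$ extends to $V$ by $\bar f(y)=\max\{f(x):x\in X,\ x\le y\}$, with $\max\emptyset=0$. In particular, $F(X)\le F(V)$.

**Lemma 3.** *We have $F(V)\le N(V)\le16^dF(V)$.*

*Proof.* Choosing an antichain in each $g^{-1}(j)$ with $j\le k-2$ gives a shattered set, and distinct choices give distinct sets. This proves the first inequality.

Take the partition of Theorem 1 and delete the chains with fewer than $k-1$ elements. At most $d$ agents are deleted, and the remaining set $X$ is covered by $w\le d/(k-1)$ chains. Let $\Omega_j$ be the number of monotone maps $X\to\{0,\dots,j-1\}$.

By (1), applied within $X$, a shattered $U\subseteq X$ consists of maximal elements of the sets $g_U^{-1}(j)$ with $j\le k-2$. There are at most $d$ such elements. Thus $N(V)\le2^dN(X)\le4^d\Omega_k$.

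On a chain, a labeling is specified by a multiset of $k-1$ threshold positions, and adding two labelings merges their multisets. Hence

$$\Omega_k^2\le\binom{2k-2}{k-1}^{w}\Omega_{2k-1}\le4^d\,\Omega_{2k-1}.$$

Finally, the map $h\mapsto\lfloor h/2\rfloor$ has fibers of size at most $F(X)$, so $\Omega_{2k-1}\le F(V)\,\Omega_k$. Therefore $\Omega_k\le4^dF(V)$. □

*Proof of Theorem 4.* (1) On $\mathcal F_g$, each query has at most two answers, so $\mathrm{OPT}\ge\log F(V)$. Lemmas 1 and 3 give $\log N(V)\le5\,\mathrm{OPT}$.

Conversely, fix $\psi$ and put $\lambda_i=2^{-i}\sum_K\log\alpha(K)$, where the sum is over cells of level $i$. For a cell $K$ with halves $K^-$ and $K^+$,

$$\alpha(K)\ge\alpha(K^-)+\alpha(K^+)-1\ge\sqrt{2\,\alpha(K^-)\,\alpha(K^+)}.$$

The last inequality holds because one half is nonempty. Since $\alpha$ is multiplicative over components, $\lambda_i-\lambda_{i+1}$ is at least $2^{-i-1}$ times the number of cells of level $i$. Summing gives $M(\psi)\le2\lambda_0$. A choice of an antichain in every cell of level 0 is a shattered set, so $\lambda_0\le\log N(V)$. Theorem 3 completes this part.

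(2) For the upper bound, scan each chain of Theorem 1 from the bottom. Mark an agent whenever the mass accumulated since the last mark exceeds $\varepsilon/d$. The marked set $X$ has size at most $d/\varepsilon$, and we learn its labels by Theorem 3 and part 1. On each chain $C$, at most $\min\{|C|,k-1\}$ unmarked stretches remain undetermined, each of mass at most $\varepsilon/d$. Their total mass is at most $\varepsilon$.

For the lower bound, suppose that $q$ expected queries suffice for every distribution. Comparing two constant labelings gives $q\ge1/3$.

Let $\mathcal D$ be uniform on a nonempty set $X$, and let $g$ be a monotone labeling of $X$. The extensions of the members of $\mathcal F_g$ lie between $\bar g$ and $\bar g+1$, so every query has at most two answers. The learner succeeds within $6q$ queries with probability at least $1/2$. Fixing its randomness gives

$$2^{6q+1}\beta\ge|\mathcal F_g|, \tag{14}$$

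where $\beta$ is the largest number of members of $\mathcal F_g$ within Hamming distance $\varepsilon|X|$ of one function.

First take $X$ shattered of size $d$ and $g=g_X$. Then $|\mathcal F_g|=2^d$, and the usual bound on Hamming balls gives $\beta\le2^{0.55d}$. So (14) yields $d=O(q)$.

Next take any $X$ with $|X|\le d/\varepsilon$, and $g$ with $|\mathcal F_g|=F(X)$. By Dilworth's theorem, the sets $g^{-1}(j)$ with $j\le k-2$ can be partitioned into at most $d$ chains in total. Recording the number of raised labels on each chain embeds $\mathcal F_g$ isometrically in $\mathbb Z^d$ with the $\ell_1$ distance. The members counted by $\beta$ are within distance $2d$ of each other, so $\beta\le2^d\binom{3d}{d}\le16^d$. By (14) and Lemma 3, $\log N(X)\le6q+1+8d=O(q)$. □

## 8 Conclusion

We showed that, on a known finite network with truthful agents, the multiscale dimension determines the expected cost of learning ordered opinions under arbitrary prices, up to an absolute constant. Restricting the learner to polynomial time and logarithmically many rounds loses only a constant factor.

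Three questions remain open. Our strategy is randomized, and we have not shown that a deterministic one can achieve cost $O(\Phi)$ under unequal prices. We treated approximate learning only for equal prices. Finally, we have not determined the best cost on a given network when far fewer than $\log n$ rounds are allowed.
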